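# Entropic Tube MPC: Near-Optimal Constraint Tightening from Few Noise Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study constraint tightening in tube model predictive control (MPC) for LTI systems with a fixed feedback gain. The noise is i.i.d., has an unknown distribution on a known polytope with $V$ vertices, and is observed through $n$ samples. We ask for the smallest margin that keeps the probability of violating a linear constraint below $\gamma$, with confidence $1-\beta$, even if $\gamma\ll1/n$. We introduce the *entropic tube*, which is computed by convex programming, and show that: (1) it is safe for an ambiguity radius of order $\log(n/\beta)/n$, whatever the dimension, dynamics, horizon and $\gamma$; (2) with the radius enlarged by $O(V/n)$, it is nearly optimal among all safe rules at every noise distribution, losing a factor $1+\epsilon$ and additive $O(V+\log n)$ terms in $\log(1/\beta)$ and $\log(1/\gamma)$, and a fraction of the robust tube width equal to $\epsilon$ times the radius; (3) $\tilde O(\epsilon^{-2}\gamma^{-1/m})$ samples bring it within $m$ worst-case noise steps, plus a fraction $\epsilon$ of the robust width, of the Chernoff margin of the true distribution, and the exponent $1/m$ is sharp for positive systems with box noise; and (4) with a standard terminal set, it yields a recursively feasible MPC with closed-loop guarantees.

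## I. Introduction

Tube MPC steers a nominal trajectory and keeps it away from the constraints by a margin that absorbs the noise. Robust Tube MPC (RT-MPC) takes this margin from the support of the noise [2]. Noise samples should permit a smaller one, in exchange for a violation probability $\gamma$. Aolaritei, Fochesato, Lygeros and Dörfler [1] pursued this idea for a known support and few samples. Their Wasserstein Tube MPC recombines the samples into trajectories and interpolates between the sample average approximation and RT-MPC, with the aim of trading safety against performance optimally. What the optimal trade-off is, and which tube attains it, was not determined.

The question is most pressing when $\gamma$ is small. Scenario tubes need about $\log(1/\beta)/\gamma$ sample trajectories to reach confidence $1-\beta$ [3], [4]. Wasserstein tubes can be calibrated to contain the true distribution [5], [6]. However, the tube of [1], calibrated in this way, coincides with the robust tube until the number of samples is of order $1/\gamma$ (Remark 1). Keeping the i.i.d. structure inside a Wasserstein ambiguity set is less conservative, but the set becomes nonconvex [7].

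Small values of $\gamma$ are accessible through the Chernoff, or Bernstein, approximation [8], that is, through the entropic value-at-risk [9]. It requires bounds on moment generating functions. Similarly, the amplified scenario method of [10] requires a known concentration property. Data-driven versions estimate each independent component separately, or use only a few moments [11], [12]. We know of no result comparing these constructions with all safe alternatives.

The closest optimality result is due to Van Parys, Mohajerin Esfahani and Kuhn [13]. They show that a relative entropy ball, the region used in empirical likelihood [14], is optimal for bounding an expected cost as $n\to\infty$. Finite-sample bounds are available for a single mean [15]. A tube, however, depends nonlinearly on one expectation per time step, and at fixed $n$ the relative entropy ball contains no continuous distribution.

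In this paper we add to the samples one atom that represents the whole support, and propagate the resulting relative entropy ball. For a fixed gain, a known polytopic support and each linear constraint, we show that:

- the tube is safe for a radius that does not depend on the dimension, the dynamics, the horizon or $\gamma$ (Theorem 1), and it is the value of a convex program (Proposition 2);
- at every noise distribution, it matches every safe rule up to explicit losses (Theorem 3). Once $\log(1/\beta)$ and $\log(1/\gamma)$ are large compared with $\log n$ and the number of vertices, both exponents are optimal to first order, up to a small additive term in the margin;
- if an excess of $m$ worst-case noise steps over the Chernoff margin is tolerated, plus a small fraction of the robust width, the sample size $1/\gamma$ drops to about $\gamma^{-1/m}$. This exponent is sharp for positive systems with box noise (Theorem 4); and
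- with a standard terminal set, the resulting MPC is recursively feasible and meets the chance constraints in closed loop (Proposition 5).

The main new tool is Lemma 6, which controls all the relevant expectations with a single reweighting of the samples. Its proof follows the conditioning scheme of Marton [17] and uses the integral formula for negative moments in [18]. An extra worst-case atom appears in Gaffke's bound for a mean [16], and the lower bound uses the classical minimax approach to testing convex hypotheses [19].

### A. Mathematical Preliminaries and Notation

For a compact set $\mathcal S$, let $\mathcal P(\mathcal S)$ be the distributions on $\mathcal S$, with the weak topology. We write $\delta_x$ for a Dirac distribution, $\mu g:=\int g\,d\mu$, and $\mathrm{KL}$ for relative entropy. The *density* of $\mathbb Q$ with respect to $\mathbb P$ is that of its absolutely continuous part. We set $\varphi(p):=p\log p-p+1\ge0$ and $[i:j]:=\{i,\dots,j\}$. The symbols $\oplus$ and $\ominus$ are the Minkowski sum and the Pontryagin difference.

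For $\gamma\in(0,1)$, $\ell:=\log(1/\gamma)$ and a bounded random variable $S$, let

$$\mathrm{VaR}_{1-\gamma}(S):=\min\{u:\Pr(S>u)\le\gamma\},\qquad \mathrm{EVaR}_{1-\gamma}(S):=\inf_{\lambda>0}\frac{\ell+\log\mathbb Ee^{\lambda S}}{\lambda}.$$

EVaR is monotone, translation equivariant and subadditive, and $\mathrm{VaR}\le\mathrm{CVaR}\le\mathrm{EVaR}\le\operatorname{ess\,sup}$, where CVaR is the conditional value-at-risk [9]. By Jensen's inequality, conditional expectation does not increase EVaR.

We use Sion's theorem [21] in the following form. If $\Phi$ is concave and continuous in a variable ranging over a compact convex set, and convex and continuous in a variable ranging over a convex set, then $\max\inf\Phi=\inf\max\Phi$.

## II. The Entropic Tube

Consider

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad u_t=Kx_t+c_t,$$

where $A$, $B$, $x_0$ and $K$ are known, $A_K:=A+BK$ is Schur stable, and the $w_t$ are i.i.d. with unknown distribution $\mathbb P$.

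**Assumption 1.**

(i) $\mathbb P\in\mathcal P(\mathcal W)$, for a known compact polytope $\mathcal W\subset\mathbb R^d$ with $V$ vertices and $0\in\mathcal W$.

(ii) We observe i.i.d. samples $\hat w^{(1)},\dots,\hat w^{(n)}$ from $\mathbb P$, independent of $\{w_t\}$. Their empirical distribution is $\hat{\mathbb P}$.

Write $x_t=z_t+e_t$, with $z_{t+1}=A_Kz_t+Bc_t$, $e_{t+1}=A_Ke_t+w_t$ and $e_0=0$. The robust tube is $\mathcal E_t:=\bigoplus_{k<t}A_K^k\mathcal W$. Fix a direction $a\in\mathbb R^d$ and a time $t\ge1$. For $k\in[0:t-1]$, let

$$f_k(w):=a^\top A_K^kw,\qquad \bar f_k:=\max_{\mathcal W}f_k,\qquad \omega_k:=\bar f_k-\min_{\mathcal W}f_k .$$

Then $a^\top e_t$ is distributed as $\sum_kf_k(w_k)$. The robust margin is $\bar f:=\sum_k\bar f_k$, and $\Omega:=\sum_k\omega_k$ is the width of $\mathcal E_t$ in direction $a$.

**Definition 1.** A Borel function $U$ of the samples is a *$(\beta,\gamma)$-safe rule* if, for every $\mathbb P\in\mathcal P(\mathcal W)$, we have $U\ge\mathrm{VaR}_{1-\gamma}(a^\top e_t)$ with probability at least $1-\beta$.

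**Remark 1.** The tube of [1] starts from a type-1 Wasserstein ball on $\mathcal W^t$, centered at recombined samples. Suppose that its radius is deterministic and that the ball contains the true distribution with probability above $1/2$, for every $\mathbb P$. Put masses $1-\frac1{2n}$ and $\frac1{2n}$ at the ends of a diameter of $\mathcal W$. With probability at least $1/2$ all samples equal the heavier point, so the radius is at least $\operatorname{diam}(\mathcal W)/(2n)$. If $n\le1/(2\gamma\sqrt t)$, this suffices to move mass $\gamma$ to any trajectory. The worst-case CVaR constraint is then the robust constraint.

### A. Capturing and Propagating the Uncertainty

Add an isolated point $\star$ to the support, $\overline{\mathcal W}:=\mathcal W\cup\{\star\}$, and set $f_k(\star):=\bar f_k$. Drawing $\star$ means that the noise takes its worst value for that step. Given a *price* $\kappa\ge0$ and a *budget* $L\ge0$, define

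$$I(\mathbb Q):=n\,\mathrm{KL}(\hat{\mathbb P}\,\|\,\mathbb Q)+\kappa n\,\mathbb Q(\star),\qquad \mathbb A_L:=\{\mathbb Q\in\mathcal P(\overline{\mathcal W}):I(\mathbb Q)\le L\}.$$

This ambiguity set is convex and compact, and we call $L/n$ its *radius*. Under i.i.d. noise with distribution $\mathbb Q$, the EVaR of the error is

$$\rho(\mathbb Q):=\inf_{\lambda>0}\frac1\lambda\Big(\ell+\sum_{k=0}^{t-1}\log\mathbb Qe^{\lambda f_k}\Big).$$

The function $\rho$ is concave and upper semicontinuous. The *entropic tube* has margin

$$h=h_t(a):=\max_{\mathbb Q\in\mathbb A_L}\rho(\mathbb Q).\tag{1}$$

For $L=0$, this is the EVaR over all $n^t$ recombinations of the samples. For large $L$, it is the robust margin.

**Theorem 1 (Safety).** *Let Assumption 1 hold, let $L\ge\kappa+3$, and set $M:=\lceil(1+\kappa)(n+1)\rceil$. For every $a$, $t$ and $\gamma$,*

$$\Pr\big(h<\rho(\mathbb P)\big)\le\beta_L:=3ML(L+\log M)\exp\Big(-\big(\sqrt{L-2}-\sqrt{1+\kappa}\big)^2\Big).$$

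*In particular, $h$ is $(\beta,\gamma)$-safe whenever $\beta_L\le\beta$.*

*Proof.* See Appendix A. ∎

Let $L(\beta)$ be the smallest $L\ge\kappa+3$ with $\beta_L\le\beta$. Since $(u-v)^2\ge(1-\epsilon)u^2-v^2/\epsilon$, for every $\epsilon\in(0,1)$ there is a constant $C_\epsilon$ such that

$$L(\beta)\le(1+\epsilon)\log\tfrac1\beta+C_\epsilon\big(\kappa+\log 2n\big).\tag{2}$$

With $\kappa=0$, the radius is thus $O(\log(2n/\beta)/n)$, independently of $d$, $V$, $A_K$, $t$ and $\gamma$.

**Remark 2.** Theorem 1 is not a containment statement, since $I(\mathbb P)=\infty$ for continuous $\mathbb P$. Moreover, each of the $t$ terms $\log\hat{\mathbb P}e^{\lambda f_k}$ is biased downwards, which is the unsafe direction. The proof shows that a mass of order $1/n$ at $\star$ compensates all these biases at once.

### B. Convex Reformulation

All time steps in (1) share one distribution, yet the problem is convex. Let $\xi_0:=\star$, let $\xi_1,\dots,\xi_n$ be the samples, and let $\xi_{n+1},\dots,\xi_{n+V}$ be the vertices of $\mathcal W$.

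**Proposition 2.** *Under Assumption 1, $h$ is the value of the following convex program over probability vectors $q,r_0,\dots,r_{t-1}$ indexed by $[0:n+V]$:*

$$\max\ \sum_{k,i}r_{ki}f_k(\xi_i)\quad\text{s.t.}\quad\sum_{k,i}r_{ki}\log\frac{r_{ki}}{q_i}\le\log\frac1\gamma,\qquad \kappa nq_0-\sum_{i=1}^n\log(nq_i)\le L.$$

*If $\kappa=0$, the vertices can be omitted.*

*Proof.* See Appendix B. ∎

The two constraints correspond to the two ways of failing. The samples may misrepresent the noise distribution $q$, and the future noise $r_k$ may be atypical for $q$. The program is solved offline and does not need the facets of $\mathcal E_t$.

## III. Optimality

### A. Comparison with Every Safe Rule

The competitor in the next theorem need not be tractable or based on an ambiguity set. It may even be tailored to the distribution $\mathbb P$ at which we compare, provided that it is safe for all distributions.

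**Theorem 3 (Optimality).** *For every $\epsilon\in(0,1)$ there is a constant $C$, depending only on $\epsilon$, with the following property. Let Assumption 1 hold, let $\beta,\gamma,\delta\in(0,1)$, and compute $h$ with $\kappa=8V/\epsilon$ and $L=L(\beta)$. Let $U$ be any $(\beta',\gamma')$-safe rule with*

$$\log\tfrac1{\beta'}\ge(1+\epsilon)\log\tfrac1\beta+C\big(V+\log(2n)\log\tfrac2\delta\big).\tag{3}$$

*Then the following hold for every $\mathbb P\in\mathcal P(\mathcal W)$.*

*(i) If $\log\frac1{\gamma'}\ge(1+\epsilon)\log\frac1\gamma+C\log(2nV)$, then, with probability at least $1-\delta$,*

$$h\le U+\epsilon\,\frac Ln\,\Omega .$$

*(ii) If $\gamma'=\gamma\le1/e$, then, with probability at least $1-\delta$,*

$$h\le U+\epsilon\,\frac Ln\,\Omega+\sqrt2\,\|\omega\|_2 .$$

*Proof.* See Appendix C. ∎

The statement is non-asymptotic, and $C$ does not depend on the dynamics or the horizon. Part (i) is sharpest when data are scarce, meaning $\log(1/\gamma)\gg\log(nV)$. If also $\log(1/\beta)\gg V+\log n$, then no method can achieve a margin smaller by more than $\epsilon L\Omega/n$ while improving both exponents by a fixed factor. Part (ii) compares at the same $\gamma$. It is useful for slow closed loops, where $\|\omega\|_2\ll\Omega$.

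**Remark 3.** The proof only uses $V$ points of $\mathcal W$ that include a maximizer of each $f_k$. For a *positive system with box noise*, where $A_K$ and $a$ are entrywise nonnegative and $\mathcal W$ is a box, one can therefore take $V=1$ in Theorem 3.

### B. How Many Samples Are Needed

For $m\in[1:t]$, let $\Omega_m$ be the sum of the $m$ largest $\omega_k$. This is the largest effect of $m$ adversarial noise steps, as in budgeted uncertainty [22].

**Theorem 4 (Sample complexity).** *Let Assumption 1 hold, and let $m\in[1:t]$ and $\beta,\epsilon\in(0,1)$.*

*(i) Compute $h$ with $\kappa=0$ and $L=L(\beta)$. There is a universal constant $C$ such that, if*

$$n\ge C\,\epsilon^{-2}\,\gamma^{-1/m}\log(2n/\beta),$$

*then, for every $\mathbb P$, with probability at least $1-\beta$,*

$$h\le\rho(\mathbb P)+\Omega_m+\epsilon\,\Omega .$$

*Moreover, $\rho(\mathbb P)\le\mathrm{VaR}_{1-\gamma}(a^\top e_t)+\sqrt2\|\omega\|_2$ if $\gamma\le1/e$.*

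*(ii) Consider a positive system with box noise. If $\gamma^{1/m}\le1/4$ and*

$$n<\tfrac14\,\gamma^{-1/m}\log(1/\beta),$$

*then there is a $\mathbb P$ under which every $(\beta,\gamma)$-safe rule satisfies $U\ge\rho(\mathbb P)+\Omega_m$ almost surely.*

*Proof.* See Appendix D. ∎

The familiar requirement $n\approx1/\gamma$ is thus the case $m=1$. For a scalar system with $A_K\in(0,1)$ and large $t$, we have $\Omega_m/\Omega\approx1-A_K^m$. When $A_K$ is close to one, a fixed relative accuracy allows $m$ to be proportional to the time constant $1/(1-A_K)$.

## IV. Entropic Tube MPC and Recursive Feasibility

Let $\mathcal X:=\{x:a_j^\top x+b_j\le0,\ j\in[1:J]\}$, and let $\mathcal U$ be a closed convex input set. Fix $T\ge1$. For $t\le T$, compute $h_t(a_j)$ with violation level $\gamma/J$ and budget $L(\beta/(JT))$. For $t>T$, set

$$h_t(a_j):=h_T(a_j)+\sum_{k=T}^{t-1}\max_{w\in\mathcal W}a_j^\top A_K^kw .$$

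The nominal constraint sets are

$$\mathcal Z_t:=\{z:a_j^\top z+b_j+h_t(a_j)\le0,\ j\in[1:J]\}\supseteq\mathcal X\ominus\mathcal E_t.$$

We use the indirect feedback scheme of [20], with horizon $N$ and positive definite weights $Q,R$. At time $t$, the *Entropic Tube MPC* solves

$$\begin{aligned}\min\ &\sum_{k=0}^{N-1}\|x_{k|t}\|_Q^2+\|Kx_{k|t}+c_{k|t}\|_R^2\\ \text{s.t. }&z_{k+1|t}=A_Kz_{k|t}+Bc_{k|t},\quad x_{k|t}=z_{k|t}+A_K^k(x_t-z_t),&&k\in[0:N-1],\\ &Kz_{k|t}+c_{k|t}\in\mathcal U\ominus K\mathcal E_{t+k},&&k\in[0:N-1],\\ &z_{k|t}\in\mathcal Z_{t+k},&&k\in[1:N-1],\\ &z_{N|t}\in\mathcal Z_f,\qquad z_{0|t}=z_t .\end{aligned}$$

It applies $u_t=Kx_t+c^*_{0|t}$ and sets $z_{t+1}:=z^*_{1|t}$, starting from $z_0=x_0$. The size of this problem does not depend on $n$.

**Assumption 2.** The set $\mathcal Z_f$ is closed and convex, and $A_K\mathcal Z_f\subseteq\mathcal Z_f$. For all $t\ge N$, $\mathcal Z_f\subseteq\mathcal Z_t$ and $K\mathcal Z_f\subseteq\mathcal U\ominus K\mathcal E_t$.

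The usual terminal set of RT-MPC [2] satisfies this assumption.

**Proposition 5.** *Let Assumptions 1 and 2 hold, and let the problem be feasible at $t=0$. Then it is feasible at all times, and $u_t\in\mathcal U$. With probability at least $1-\beta$ over the samples, the closed loop satisfies, for all $t\ge1$ and $j\in[1:J]$,*

$$\Pr(x_t\in\mathcal X)\ge1-\gamma,\qquad \mathrm{CVaR}_{1-\gamma/J}(a_j^\top x_t+b_j)\le0 .$$

*Proof.* See Appendix E. ∎

These probabilities are conditional on the samples and on $x_0$, not on later states.

## V. Numerical Example

The following figures come from closed-form bounds. Let $e_{t+1}=0.98\,e_t+w_t$, $\mathcal W=[-1,1]$, $a=1$, $\gamma=10^{-9}$ and $\beta=10^{-3}$. Suppose that $n=2000$ samples all fall in $[-0.1,0.1]$.

With $\kappa=0$, we have $\beta_{36}<10^{-3}$, so $L=36$ is safe. Every $\mathbb Q\in\mathbb A_L$ puts mass at most $L/n=0.018$ away from the samples. Using $\sum_k0.98^k\le50$ and convexity of the exponential, we obtain for every $t$

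$$h\le 5+0.9\,\frac{\ell+0.018\cdot50\,(e^{2.5}-1)}{2.5}<16.1 .$$

For large $t$, the robust margin is $50$. Hoeffding's inequality gives about $32$, even if the noise is known to have mean zero. A scenario tube would need about $7\times10^9$ trajectories. By Remark 1, the calibrated Wasserstein tube is the robust tube for all $t\le10^{10}$.

## VI. Limitations and Future Work

Our optimality results concern the margin of one linear constraint under a fixed gain. They do not compare closed-loop costs across all controllers, and the constants have not been optimized.

When $n\gg1/\gamma$, the entropic tube inherits the conservatism of the Chernoff bound, and scenario tubes can be smaller. We do not know whether Theorem 1 remains true, with a horizon-free radius, if EVaR is replaced by VaR or CVaR on both sides. Optimizing over $K$ is a second open direction.

## Appendix

### A. Proof of Theorem 1

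We begin with two facts. First, by the AM–GM inequality over repeated samples,

$$\mathbb Q\ge\sum_{i=1}^nq_i\delta_{\hat w^{(i)}}\quad\Longrightarrow\quad n\,\mathrm{KL}(\hat{\mathbb P}\|\mathbb Q)\le-\sum_{i=1}^n\log(nq_i).\tag{4}$$

Equality holds if the mass of each sample point is split equally among its copies. Second, for $\mathbb Q^{(\alpha)}:=(1-\alpha)\mathbb Q+\alpha\delta_\star$,

$$I(\mathbb Q^{(\alpha)})\le I(\mathbb Q)+n\log\tfrac1{1-\alpha}+\kappa n\alpha,\qquad\text{so}\qquad I(\mathbb Q^{(1/M)})\le I(\mathbb Q)+1.\tag{5}$$

Call $g:\overline{\mathcal W}\to(0,1]$ *admissible* if it is continuous and $g(\star)=1$. The first lemma shows that, on any event of probability $e^{-x}$, the samples can be repaired at an average cost of about $x$.

**Lemma 6.** *Let $\mathcal A\subseteq\mathcal W^n$ be a Borel set with $\mathbb P^{\otimes n}(\mathcal A)=e^{-x}>0$. Let $\mathbb E_{\mathcal A}$ be the expectation given that the samples lie in $\mathcal A$, and let $\theta>1$. There is a sample-dependent $\mathbb Q\in\mathcal P(\overline{\mathcal W})$ such that*

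$$\mathbb E_{\mathcal A}I(\mathbb Q)\le\frac{\theta x}{\theta-1}+(1+\kappa)\theta,\qquad\mathbb E_{\mathcal A}\frac1{\mathbb Qg}\le\frac1{\mathbb Pg}\quad\text{for all admissible }g.$$

*Proof.* We work under the conditioned law. Let $\mathbb E_{i-1}$ be the expectation given the first $i-1$ samples, and let $p_i$ be the corresponding density of $\hat w^{(i)}$ with respect to $\mathbb P$. The chain rule for relative entropy gives $\sum_i\mathbb E_{\mathcal A}\mathbb P\varphi(p_i)=x$.

**Step 1 (construction).** Let $y_i:=\min\{1/p_i,\theta\}$, $Y_i:=y_i(\hat w^{(i)})$ and $\eta_i:=\mathbb P(1-p_iy_i)\ge0$. Define the nonnegative measures

$$\mu_i:=Y_i\,\delta_{\hat w^{(i)}}+\frac{\theta-Y_i}{\theta-1+\eta_i}\,(1-p_iy_i)\,\mathbb P .$$

Since $\mathbb E_{i-1}Y_i=1-\eta_i$, the fraction has conditional mean one. Hence

$$\mathbb E_{i-1}\mu_i=\mathbb P,\qquad\mu_i(\mathcal W)\le Y_i+(\theta-Y_i)=\theta .$$

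Set $\mu:=\sum_i\mu_i$ and $\mathbb Q:=(\mu+\theta\delta_\star)/(\mu(\mathcal W)+\theta)$.

**Step 2 (expectations).** Let $g$ be admissible and $s\in(0,1)$. As $\mu_ig/\theta\in[0,1]$, convexity gives

$$\mathbb E_{i-1}s^{\mu_ig/\theta}\le\psi(s):=1-(1-s)\,\mathbb Pg/\theta .$$

For $b\ge0$ and integers $l\ge1$, we have

$$\frac1{b+\theta}=\frac1\theta\int_0^1s^{b/\theta}ds,\qquad\frac1\theta\int_0^1\psi(s)^{l-1}ds\le\frac1{l\,\mathbb Pg}.$$

Fix $j$ and drop the factor $s^{\mu_jg/\theta}\le1$. Conditioning successively on $n-1,n-2,\dots,0$ samples gives

$$\mathbb E_{\mathcal A}\big[\mu_j(1-g)\,s^{\mu g/\theta}\big]\le(1-\mathbb Pg)\,\psi(s)^{n-1}.$$

Integrating over $s$ and summing over $j$,

$$\mathbb E_{\mathcal A}\frac1{\mathbb Qg}=1+\mathbb E_{\mathcal A}\frac{\mu(1-g)}{\mu g+\theta}\le1+\frac{1-\mathbb Pg}{\mathbb Pg}=\frac1{\mathbb Pg}.$$

For $g\equiv1$, the bound $\mathbb E_{\mathcal A}s^{\mu g/\theta}\le\psi(s)^n$ similarly gives $\mathbb E_{\mathcal A}\mathbb Q(\star)\le\theta/(n+1)$.

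**Step 3 (cost).** By (4),

$$n\,\mathrm{KL}(\hat{\mathbb P}\|\mathbb Q)\le-\sum_i\log Y_i+n\log\frac{\mu(\mathcal W)+\theta}{n}.$$

The last term has mean at most $\theta$, by Jensen's inequality. For all $p\ge0$,

$$p\log\max\{p,1/\theta\}-p+1\le\tfrac\theta{\theta-1}\varphi(p).$$

This is clear for $p\ge1/\theta$. For $p<1/\theta$, the right side minus the left side equals $\big(\varphi(\theta p)+p(\theta-1-\log\theta)\big)/(\theta-1)\ge0$. Integrating at $p=p_i$ gives $\mathbb E_{i-1}[-\log Y_i]\le\frac\theta{\theta-1}\mathbb P\varphi(p_i)$. Summing over $i$ and adding $\kappa n\,\mathbb E_{\mathcal A}\mathbb Q(\star)\le\kappa\theta$ completes the proof. ∎

**Lemma 7.** *Let $g_0,\dots,g_{t-1}$ be admissible, $G(\mathbb Q):=-\sum_k\log\mathbb Qg_k$, and $L\ge\kappa+2$. Then*

$$\Pr\Big(\min_{\mathbb A_L}G>G(\mathbb P)\Big)\le3L(L+\log M)\,e^{-x_0},\qquad x_0:=\big(\sqrt{L-1}-\sqrt{1+\kappa}\big)^2 .$$

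*Proof.* If $G(\mathbb P)=0$, then $G(\hat{\mathbb P})=0$ almost surely. Otherwise, set $v(c):=\min_{\mathbb A_c}G/G(\mathbb P)$ for $c\ge0$. This function is nonnegative, convex and nonincreasing in $c$. It is lower semicontinuous, hence Borel, in the samples. Let $-\xi$ be its right derivative at $L$.

**Step 1 (range of the slope).** Let $Y:=\sum_k\hat{\mathbb P}(1-g_k)/G(\mathbb P)$. Since $1-y\le-\log y$, we have $\mathbb EY\le1$, so $\Pr(Y>e^L)\le e^{-L}$. It remains to bound the probability of

$$\mathcal B:=\{v(L)>1,\ Y\le e^L\}.$$

By convexity, $-\log(1-(1-\alpha)u)\le u\log(1/\alpha)$ for $u\in[0,1]$. Hence $G(\hat{\mathbb P}^{(\alpha)})\le G(\mathbb P)\,Y\log(1/\alpha)$. Take $\alpha=1/M$ and then $\alpha=1-e^{-L}/4$. By (5), on $\mathcal B$,

$$v(1)\le e^L\log M,\qquad v\big(M(L+2)\big)\le\tfrac12 .$$

Convexity of $v$ now gives

$$\frac1{2M(L+2)}\le\xi\le e^L\log M .$$

The ratio of these bounds is at most $M^2e^{2L}$. So at most $1+2L(L+\log M)$ deterministic intervals of the form $[\xi_0,\xi_0L/(L-1)]$, with $\xi_0>0$, cover the range of $\xi$ on $\mathcal B$.

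**Step 2 (one interval).** Let $\mathcal A$ be the part of $\mathcal B$ on which $\xi$ lies in one such interval. Suppose that it has probability $e^{-x}>0$, and take $\mathbb Q$ from Lemma 6. Jensen's inequality, applied to each $g_k$, gives $\mathbb E_{\mathcal A}G(\mathbb Q)\le G(\mathbb P)$. The tangent inequality for $v$ at $L$ then yields

$$1\ge\mathbb E_{\mathcal A}v(I(\mathbb Q))>1+\mathbb E_{\mathcal A}\big[\xi\,(L-I(\mathbb Q))\big]\ge1+\xi_0L\Big(1-\frac{\mathbb E_{\mathcal A}I(\mathbb Q)}{L-1}\Big).$$

Thus $\frac{\theta x}{\theta-1}+(1+\kappa)\theta>L-1$ for every $\theta>1$. The infimum of the left side is $(\sqrt x+\sqrt{1+\kappa})^2$, so $x\ge x_0$. Summing over the intervals and using $e^{-L}\le e^{-x_0}$ proves the lemma. ∎

We now prove the theorem, which requires uniformity in $\lambda$. Let $G_\lambda$ be the function $G$ for the admissible choice $g_k:=e^{-\lambda(\bar f_k-f_k)}$. It is convex in $\mathbb Q$ and vanishes at $\delta_\star$. In $\lambda$, it is concave, nondecreasing and zero at $0$. The function $(\ell-G_\lambda(\mathbb Q))/\lambda$ is convex in $1/\lambda$, so Sion's theorem gives

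$$h=\bar f+\inf_{\lambda>0}\max_{\mathbb Q\in\mathbb A_L}\frac{\ell-G_\lambda(\mathbb Q)}\lambda.\tag{6}$$

Fix $\tau>\bar f-\rho(\mathbb P)\ge0$. Then $G_\lambda(\mathbb P)\le\ell+\lambda\tau$ for all $\lambda$. Put $u(\lambda):=\lambda\tau/(\ell+\lambda\tau)$, and define $\lambda_j$ by $u(\lambda_j)=u_j:=j/M$ for $j\in[1:M-1]$. Apply Lemma 7 with budget $L-1$ to each $\lambda_j$. With probability at least $1-\beta_L$, for every $j$ there is $\mathbb Q_j\in\mathbb A_{L-1}$ with $G_{\lambda_j}(\mathbb Q_j)\le\ell+\lambda_j\tau$.

Let $\lambda>0$, $u:=u(\lambda)$ and $\alpha:=1/M$. The interval $[(1-\alpha)u,(1-\alpha)u+\alpha]\subset(0,1)$ contains some $u_j$. For this $j$,

$$G_\lambda(\mathbb Q_j)\le\max\Big\{1,\frac\lambda{\lambda_j}\Big\}(\ell+\lambda_j\tau)=\max\Big\{\frac{1-u}{1-u_j},\frac u{u_j}\Big\}(\ell+\lambda\tau)\le\frac{\ell+\lambda\tau}{1-\alpha}.$$

Therefore $G_\lambda(\mathbb Q_j^{(\alpha)})\le(1-\alpha)G_\lambda(\mathbb Q_j)\le\ell+\lambda\tau$, and $\mathbb Q_j^{(\alpha)}\in\mathbb A_L$ by (5). Now (6) gives $h\ge\bar f-\tau$ with probability at least $1-\beta_L$. Letting $\tau\downarrow\bar f-\rho(\mathbb P)$ proves the bound. Safety follows from $\mathrm{VaR}\le\mathrm{EVaR}$. ∎

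### B. Proof of Proposition 2

Given $\mathbb Q\in\mathbb A_L$, split the mass of each sample point equally among its copies. Write every other point of $\mathcal W$ as a convex combination of vertices, and move its mass accordingly. Since $e^{\lambda f_k}$ is convex, $\rho$ does not decrease. The resulting weights $q$ satisfy the second constraint, by the equality case of (4). If $\kappa=0$, the mass can be moved to $\star$ instead. Conversely, by (4), any $q$ satisfying that constraint defines an element of $\mathbb A_L$.

For fixed $q$, the Gibbs variational formula reads

$$\log\sum_iq_ie^{\lambda f_k(\xi_i)}=\max_{r_k}\Big\{\lambda\sum_ir_{ki}f_k(\xi_i)-\mathrm{KL}(r_k\|q)\Big\}.$$

So $\rho$ is the Lagrangian dual value of the maximization over $r_0,\dots,r_{t-1}$, with multiplier $1/\lambda$. There is no duality gap, since $r_k=q$ is strictly feasible. The program is convex because relative entropy is jointly convex. ∎

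### C. Proof of Theorem 3

We construct a distribution on $\mathcal W$ that is hard to distinguish from $\mathbb P$ and needs almost our margin. Set

$$\epsilon_0:=\epsilon/8,\qquad s:=\epsilon_0/(3+2\log n),\qquad\Delta:=\log(2/\delta).$$

**Step 1 (a deterministic worst case).** Choose $\tau$ with $\Pr(h>\tau)\le\delta/2\le\Pr(h\ge\tau)$. The set

$$\mathcal C:=\{\mathbb Q\in\mathcal P(\overline{\mathcal W}):\rho(\mathbb Q)\ge\tau,\ \mathbb Q(\star)\le L/(\kappa n)\}$$

is convex and compact, and it meets $\mathbb A_L$ whenever $h\ge\tau$. Lemma 8 below gives a deterministic $\mathbb Q\in\mathcal C$ whose density $y$ with respect to $\mathbb P$ satisfies

$$1-\mathbb Py^s\le(sL+\Delta)/n.\tag{7}$$

**Step 2 (removing $\star$).** With $v$ ranging over the vertices of $\mathcal W$, define

$$\mathbb Q':=\frac1{1+\eta}\Big(\mathbb Q|_{\mathcal W}+\Big(\mathbb Q(\star)+\frac1{nV}\Big)\sum_v\delta_v+\frac1n\mathbb P\Big),\qquad\eta:=(V-1)\mathbb Q(\star)+\frac2n .$$

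Then $\mathbb Q'\in\mathcal P(\mathcal W)$. Since $L\ge\kappa=V/\epsilon_0$, we have $n\eta\le\epsilon_0L+2\le3\epsilon_0L$. Each $f_k$ is maximized at a vertex, so

$$(1+\eta)\,\mathbb Q'e^{\lambda f_k}\ge\mathbb Qe^{\lambda f_k}+\eta\,e^{\lambda\min_{\mathcal W} f_k}.$$

Concavity of the logarithm gives $\log\mathbb Q'e^{\lambda f_k}\ge\log\mathbb Qe^{\lambda f_k}-\eta\lambda\omega_k$. Hence

$$\rho(\mathbb Q')\ge\tau-\eta\Omega .$$

Every vertex has mass at least $1/(nV(V+2))$ under $\mathbb Q'$. We apply Lemma 9(i) below with $b=\log(nV(V+2))$, together with $(u+v)^2\le(1+\epsilon)u^2+(1+1/\epsilon)v^2$. In case (i), for $C$ large enough, it follows that under $\mathbb Q'$

$$\mathrm{VaR}_{1-\gamma'}(a^\top e_t)\ge\tau':=\tau-\eta\Omega .$$

In case (ii), Lemma 9(ii) gives the same inequality with $\tau':=\tau-\eta\Omega-\sqrt2\|\omega\|_2$. Let $E:=\{U<\tau'\}$. Since $U$ is safe, $(\mathbb Q')^{\otimes n}(E)\le\beta'$.

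**Step 3 (change of measure).** Let $\tilde y:=\max\{y,1/n\}$, so that $\mathbb Q'\ge\tilde y\,\mathbb P/(1+\eta)$. Consider

$$\phi_+(u):=u^{-s}-1+s(u-1),\qquad\phi_-(u):=1-u^s+s(u-1).$$

Both functions are convex and vanish at $1$ together with their first derivatives. For $u\ge1/n$,

$$\phi_+''(u)/\phi_-''(u)\le\chi:=\tfrac{1+s}{1-s}\,n^{2s}\le e^{\epsilon_0}\le1+2\epsilon_0 .$$

Hence $\phi_+(\tilde y)\le\chi\phi_-(\tilde y)\le\chi\phi_-(y)$. Using $\mathbb Py\le1$ and $\chi\ge1$,

$$\mathbb P\tilde y^{-s}-1=\mathbb P\phi_+(\tilde y)+s(1-\mathbb P\tilde y)\le\chi\big(\mathbb P\phi_-(y)+s(1-\mathbb Py)\big)=\chi(1-\mathbb Py^s).$$

Hölder's inequality and (7) now give

$$\mathbb P^{\otimes n}(E)^{1+s}\le(\beta')^s\big((1+\eta)^s\,\mathbb P\tilde y^{-s}\big)^n\le(\beta')^s\exp\big(sn\eta+\chi(sL+\Delta)\big).$$

Therefore $\mathbb P^{\otimes n}(E)\le\delta/2$ as soon as

$$\log(1/\beta')\ge(1+5\epsilon_0)L+3\Delta/s .$$

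By (2), applied with $\epsilon_0$, this follows from (3) for $C$ large enough. With probability at least $1-\delta$, we thus have both $h\le\tau$ and $U\ge\tau'$. Since $\eta\le\epsilon L/n$, both claims follow. ∎

### D. Proof of Theorem 4

**Part (i).** Choose $\tau$ with $\Pr(h>\tau)\le\beta\le\Pr(h\ge\tau)$, and put $r:=(L+2\log(1/\beta))/n$. By (2), we have $r\le\epsilon^2\gamma^{1/m}/16$ for $C$ large enough. Lemma 8, with $s=1/2$ and $\mathcal C=\{\rho\ge\tau\}$, gives $\mathbb Q=y\mathbb P+\mathbb Q^\perp$, with $\mathbb Q^\perp$ singular to $\mathbb P$, such that $\rho(\mathbb Q)\ge\tau$ and

$$\mathbb P(\sqrt y-1)^2+\mathbb Q^\perp(\overline{\mathcal W})=2-2\,\mathbb P\sqrt y\le r .$$

Let $\pi:=(1-1/y)_+$, with $\pi:=1$ on the singular part. Since $y\pi^2\le4(\sqrt y-1)^2$, we have $\mathbb Q\pi^2\le4r$.

Take independent maximal couplings of $Y_k\sim\mathbb Q$ and $Y_k'\sim\mathbb P$. Given $Y_k$, we have $Y_k'\ne Y_k$ with probability $\pi(Y_k)$. Therefore

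$$f_k(Y_k)\le\mathbb E[f_k(Y_k')\mid Y_k]+\omega_k\pi(Y_k).$$

The properties of EVaR in Section I-A give

$$\rho(\mathbb Q)\le\rho(\mathbb P)+\mathrm{EVaR}_{1-\gamma}\Big(\sum_k\omega_k\pi(Y_k)\Big).$$

Let $\omega_*$ be the $m$-th largest $\omega_k$, and $\omega_k':=\min\{\omega_k,\omega_*\}$. Then

$$\sum_k\omega_k\pi(Y_k)\le\Omega_m-m\omega_*+\sum_k\omega'_k\pi(Y_k).$$

If $\omega_*=0$, the last sum vanishes. Otherwise, take $b:=\ell/m$ and $\lambda:=b/\omega_*$, so that $\ell/\lambda=m\omega_*$. By convexity, and since $e^{b\pi}-1\le b\pi+be^b\pi^2$,

$$\tfrac1\lambda\log\mathbb Qe^{\lambda\omega_k'\pi}\le\tfrac{\omega_k'}b\,\mathbb Q(e^{b\pi}-1)\le\omega_k\big(2\sqrt r+4r\gamma^{-1/m}\big)\le\epsilon\,\omega_k .$$

In both cases, $\tau\le\rho(\mathbb P)+\Omega_m+\epsilon\Omega$. The comparison with VaR is Lemma 9(ii).

**Part (ii).** The lower corner $\underline w$ of the box minimizes all $f_k$, and the upper corner $\overline w$ maximizes them. Let

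$$\mathbb P:=\delta_{\underline w},\qquad\mathbb Q:=(1-\zeta)\delta_{\underline w}+\zeta\delta_{\overline w},\qquad\zeta:=2\gamma^{1/m}\le\tfrac12 .$$

Then $\rho(\mathbb P)=\sum_kf_k(\underline w)$. Under $\mathbb Q$, the event $a^\top e_t\ge\rho(\mathbb P)+\Omega_m$ has probability at least $\zeta^m>\gamma$. Also under $\mathbb Q$, all samples equal $\underline w$ with probability at least $(1-\zeta)^n\ge e^{-2\zeta n}>\beta$. Safety therefore forces $U(\underline w,\dots,\underline w)\ge\rho(\mathbb P)+\Omega_m$. ∎

### E. Proof of Proposition 5

The nominal constraint sets depend only on absolute time, and $z_{0|t+1}=z^*_{1|t}$. Hence the sequence $(c^*_{1|t},\dots,c^*_{N-1|t},0)$ is feasible at time $t+1$, its last step by Assumption 2.

The error $e_t=x_t-z_t$ obeys $e_{t+1}=A_Ke_t+w_t$, whatever the inputs. So $e_t\in\mathcal E_t$, and $u_t=Kz_t+c^*_{0|t}+Ke_t\in\mathcal U$.

By Theorem 1 and a union bound, with probability at least $1-\beta$ we have $\mathrm{EVaR}_{1-\gamma/J}(a_j^\top e_t)\le h_t(a_j)$ for all $j$ and $t\le T$. Monotonicity of EVaR extends this to $t>T$. Since $z_t\in\mathcal Z_t$ on every trajectory,

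$$a_j^\top x_t+b_j\le a_j^\top e_t-h_t(a_j).$$

The claims follow from $\mathrm{VaR}\le\mathrm{CVaR}\le\mathrm{EVaR}$ and a union bound over $j$. ∎

### F. Technical Background Results

The following lemmas are versions of two classical arguments, minimax testing [19] and Cramér's exponential tilting.

**Lemma 8.** *Let $\mathcal C\subseteq\mathcal P(\overline{\mathcal W})$ be convex and compact, and let $s\in(0,1)$. Suppose that, with probability at least $e^{-\Delta}$, some $\mathbb Q\in\mathcal C$ satisfies $n\,\mathrm{KL}(\hat{\mathbb P}\|\mathbb Q)\le L$. Then some $\mathbb Q\in\mathcal C$ has a density $y$ with respect to $\mathbb P$ such that $1-\mathbb Py^s\le(sL+\Delta)/n$.*

*Proof.* Let $s':=s/(1-s)$. For continuous $\phi>0$, set

$$\Phi(\mathbb Q,\phi):=s\,\mathbb Q\phi+(1-s)\,\mathbb P\phi^{-s'},\qquad m_\phi:=\max_{\mathbb Q\in\mathcal C}\mathbb Q\phi .$$

On the stated event, the Gibbs formula gives $\sum_i\log\phi(\hat w^{(i)})\le L+n\log m_\phi$. By Markov's inequality,

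$$e^{-\Delta}\le e^{s'L}\big(m_\phi^{s'}\,\mathbb P\phi^{-s'}\big)^n .$$

The AM–GM inequality then yields

$$\max_{\mathbb Q\in\mathcal C}\Phi(\mathbb Q,\phi)\ge m_\phi^s\big(\mathbb P\phi^{-s'}\big)^{1-s}\ge1-\frac{sL+\Delta}n .$$

By Sion's theorem, a single $\mathbb Q\in\mathcal C$ satisfies this bound for all $\phi$. By approximation in $L^1(\mathbb P+\mathbb Q)$, it holds for all Borel $\phi$ with values in $[1/R,R]$, for any $R>1$. Take $\phi$ to be $y^{s-1}$ clipped to this interval, and $1/R$ on the singular part. As $R\to\infty$, $\Phi(\mathbb Q,\phi)\to\mathbb Py^s$. ∎

**Lemma 9.** *Let $S$ be a finite sum of independent random variables $Z_k$, where $Z_k$ lies in an interval of length $\omega_k$. Let $\rho:=\mathrm{EVaR}_{1-\gamma}(S)$.*

*(i) If each $Z_k$ equals its essential supremum with probability at least $e^{-b}$, then*

$$\Pr(S\ge\rho)>\exp\Big(-\big(\sqrt\ell+3\sqrt{1+b/2}\,\big)^2\Big).$$

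*(ii) If $\ell\ge1$, then $\Pr\big(S\ge\rho-\sqrt2\|\omega\|_2\big)>\gamma$.*

*Proof.* Let $\Lambda(\lambda):=\log\mathbb Ee^{\lambda S}$. Under the tilted law with density $e^{\lambda S-\Lambda}$, the sum $S$ has mean $\Lambda'$ and variance $\sigma^2:=\Lambda''$. The relative entropy of this law is $H:=\lambda\Lambda'-\Lambda$, which is continuous and nondecreasing in $\lambda\ge0$, with $H(0)=0$. By Chebyshev's inequality, $|S-\Lambda'|\le\sqrt2\sigma$ has tilted probability at least $1/2$. Undoing the tilt,

$$\Pr\big(S\ge\Lambda'-\sqrt2\sigma\big)\ge\tfrac12\exp\big(-H-\sqrt2\lambda\sigma\big).\tag{8}$$

*(i)* Let $D:=2+b$. The tilted density $r$ of each $Z_k$ is at most $e^b$. The function $D\varphi(r)-r\log^2r$ vanishes at $1$ and has derivative $(b-\log r)\log r$, so it is nonnegative on $(0,e^b]$. The tilted variance of $\lambda Z_k$ is therefore at most $\mathbb E[r\log^2r]\le D\,\mathbb E\varphi(r)$. Summing over $k$ gives $\lambda^2\sigma^2\le DH$.

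Let $\ell_2:=(\sqrt\ell+\sqrt{2D})^2$. If $H<\ell_2$ for all $\lambda$, then $\Pr(S=\operatorname{ess\,sup}S)=e^{-H(\infty)}\ge e^{-\ell_2}$, and the claim holds. Otherwise choose $\lambda$ with $H=\ell_2$. Then

$$\rho\le\frac{\ell+\Lambda}\lambda=\Lambda'-\frac{\ell_2-\ell}\lambda\le\Lambda'-\frac{\sqrt{2D\ell_2}}\lambda\le\Lambda'-\sqrt2\sigma .$$

The claim follows from (8), because $\ell_2+\sqrt{2D\ell_2}+\log2<(\sqrt{\ell_2}+\sqrt{D/2})^2=(\sqrt\ell+3\sqrt{D/2})^2$.

*(ii)* For every $\lambda$, we have $\sigma\le\bar\sigma:=\|\omega\|_2/2$, and we may assume $\bar\sigma>0$. Choose $\lambda\ge0$ with $H+\sqrt2\lambda\bar\sigma+1=\ell$. By (8),

$$\Pr(S\ge\Lambda'-\sqrt2\bar\sigma)\ge\tfrac e2\,\gamma>\gamma .$$

With $\zeta:=\sqrt2/\bar\sigma$, Taylor's formula gives

$$\ell+\Lambda(\lambda+\zeta)\le\ell+\Lambda(\lambda)+\zeta\Lambda'(\lambda)+1=(\lambda+\zeta)\big(\Lambda'(\lambda)+\sqrt2\bar\sigma\big).$$

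Hence $\rho\le\Lambda'+\sqrt2\bar\sigma$, that is, $\rho-\sqrt2\|\omega\|_2\le\Lambda'-\sqrt2\bar\sigma$. ∎
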